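# The Resolution Limit of Geometric GRPO

Claude

*Autonomous unpublished manuscript*

# How Many Reasoning Modes a Noisy Embedding Can Keep in the Mean-Field Model

## Abstract

Diversity bonuses such as that of G²RPO are analyzed as if every rollout came with its mode label, although the algorithm sees only an embedding. We determine what this costs in the mean-field softmax model in which G²RPO was derived. We assume fixed embedding laws, advantages bounded by one, at least as many incorrect as correct modes, and a random near-uniform initial policy.

For every embedding, the time needed to reach sufficiently small error while keeping about $r$ correct modes is the reciprocal of the $r$-th Kolmogorov width of an explicit convex set. This holds up to polynomial factors in time and a constant factor in $r$. The lower bound covers every clustering method, group size, gain schedule and neutralizer. For modes on a fine grid in $[0,1]^d$ under Gaussian noise $\sigma$, in an explicit asymptotic regime, the best effective number of modes after time $T$ is

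$$(1+o(1))\,\omega_d\Big(\frac{\ln T}{2\pi^2\sigma^2}\Big)^{d/2},$$

where $\omega_d$ is the volume of the unit ball. For fixed $d$, a two-rollout rule that knows the noise level but not the policy attains a constant fraction of this number.

## 1. Introduction

In reinforcement learning with verifiable rewards (RLVR), GRPO tends to concentrate on one correct solution family. Rad et al. (2026a) explain this through a collision field on the simplex. Their method, G²RPO, reverses that field with an inverse-probability bonus. In their mean-field theory, a large enough gain makes all correct modes equally likely while the error vanishes.

That theory pays each mode its own bonus. The implementation must infer modes by clustering sentence embeddings, and the reported cluster purity is only 0.80 even with 64 rollouts (their Table 9). The authors name better mode discovery as a direction for improvement.

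Our question is: *for a given embedding, how much diversity can the best possible advantage rule keep?*

The question is substantial even when the embedding identifies the policy completely. Gaussians with distinct centers are linearly independent, and every mode can then be kept eventually. The obstruction is training time.

**Contributions.** Our results concern the one-prompt tabular softmax model of Section 3, with at least as many incorrect as correct modes and a near-uniform start.

- **A lower bound for all advantage rules.** From a random start, and until a time set by a Kolmogorov width, small error forces almost all correct mass onto few modes (Theorem 4.1). This also holds for sampled training with sufficiently small steps (Proposition 4.2).
- **A matching construction.** For every embedding, a rule that knows the initial policy and the embedding laws nearly attains that bound (Theorem 4.3).
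- **A sharp Gaussian law.** In an asymptotic regime, we find the optimal number of modes with its leading constant (Theorem 4.4). In one example, keeping a quarter of $K$ modes takes time $\exp(\Theta(\sqrt K))$, whereas exact labels keep all of them in polynomial time.
- **An explicit bonus.** On the Gaussian grid, a deconvolved collision penalty is optimal up to a dimension-dependent constant (Section 5).

## 2. Related Work

**Collapse and Its Remedies.** The mean-field collision dynamics are due to Rad et al. (2026b). Sinha et al. (2026) and Lochab et al. (2026) also analyze collapse among equally rewarded outcomes. The inverse-probability analyses of Sinha et al. and Rad et al. (2026a) assume exact outcome or mode labels. Embedding-based diversity rewards are also used by Chen et al. (2026).

**Known Obstructions.** Finite groups can miss rare modes, whose gradients are then small (Plyusov et al., 2026; d'Aliberti et al., 2026). Group centering can cancel a diversity reward (Gao et al., 2026). Li et al. (2021) and Huang et al. (2026) prove exponential lower bounds on reward convergence for particular policy-gradient methods. Our bound applies to all advantage rules at once, with arbitrarily large groups and no initially rare mode. We know of no earlier bound of this kind for noisy mode proxies.

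**Borrowed Ideas.** Counting coexisting species by limiting factors is classical ecology (MacArthur & Levins, 1967; Levin, 1970). Such a count gives no restriction for a full-rank embedding, which is our main case. The frequency cutoff $\sqrt{\ln T}/\sigma$ and deconvolved kernels come from statistical deconvolution (Carroll & Hall, 1988; Fan, 1991). Our coordinates extend Lemma B.11 of Rad et al. (2026a), and reflect the correspondence between reparameterized gradient flow and mirror flow (Amid & Warmuth, 2020). Conservation of the logit sum is standard. For widths, see Pinkus (1985).

## 3. Advantage Editing Through a Mode Proxy

Fix a prompt with $K$ good modes and $M$ bad modes, and put $N=K+M$. The policy is $q=\operatorname{softmax}(\theta)$. Following Rad et al., write $q=((1-p)y,\ pz)$, where $p$ is the error and $y,z$ are the distributions within the two blocks. Subscripts $+$ and $-$ denote the good and bad blocks.

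We measure diversity by $K_{\rm eff}=1/\|y\|_2^2$. Let $\operatorname{tail}_m(y)$ be the mass outside the $m$ largest coordinates of $y$. By Cauchy–Schwarz,

$$K_{\rm eff}\le \frac{m}{(1-\operatorname{tail}_m(y))^2}. \tag{1}$$

**What a Rule Observes.** A group consists of $G$ independent rollouts with modes $I_g\sim q$. Each reveals its correctness. A rollout from good mode $j$ also reveals an embedding $X_g\sim\mu_j$, where the laws $\mu_j$ are fixed. Bad rollouts may reveal their exact modes.

A rule assigns advantages $\widehat A_g\in[-1,1]$. It may use these observations, the entire past, the laws $\mu_j$, and even the current logits. The update is

$$\Delta\theta_i=\frac{\eta}{G}\sum_{g=1}^G\widehat A_g\big(\mathbf 1\{I_g=i\}-q_i\big). \tag{2}$$

Any other bound on advantages can be absorbed into $\eta$. Thus *time* means the number of steps, times the step size, times the advantage bound. With this scaling, the class includes GRPO and G²RPO with any clustering algorithm.

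**Mean-Field Dynamics.** Put $A_i=G^{-1}\sum_g\mathbb E[\widehat A_g\mid I_g=i]$ and $\bar A=\langle q,A\rangle$. The mean-field form of (2) is

$$\dot\theta_i=q_i(A_i-\bar A). \tag{3}$$

The other rollouts are independent of rollout $g$. Averaging over them shows that $A_j=\int a\,d\mu_j$ for all good $j$, with a single function $|a|\le1$. Hence $A_+$ belongs to

$$\mathcal Z=\Big\{\Big(\int a\,d\mu_j\Big)_{j\le K}:\ \|a\|_\infty\le1\Big\}.$$

This set is convex and symmetric, and it contains $\mathbf 1$. It is compact by weak-* compactness of the unit ball of $L^\infty(\sum_j\mu_j)$. An **edit** is any measurable choice of $A(t)\in\mathcal Z\times[-1,1]^M$ in (3).

**Resolution.** The Kolmogorov widths of $\mathcal Z$ are

$$s_r=\min_{\dim F\le r}\ \max_{v\in\mathcal Z}\ \min_{f\in F}\|v-f\|_\infty,$$

where $F$ ranges over subspaces of $\mathbb R^K$. They satisfy $1=s_0\ge s_1\ge\dots\ge s_K=0$. Exact labels give $\mathcal Z=[-1,1]^K$ and $s_{K-1}=1$.

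**Initial Policies.** A start is **near-uniform** if $M\ge K$ and $\theta_i(0)=-\ln\xi_i$ with all $\xi_i\in[1,2]$. It is **$\rho$-random** if, in addition, the good $\xi_j$ are independent with densities at most $\rho$. Some perturbation is necessary, because mean-field GRPO preserves an exactly uniform $y$.

**Reciprocal Coordinates.** Set $w_i=e^{-\theta_i}$ and $Z=\sum_i1/w_i=Z_++Z_-$, so that $q_iw_i=1/Z$.

**Lemma 3.1.** *Along (3), the product $\prod_iw_i$ is constant and*

$$\dot w_i=-(A_i-\bar A)/Z. \tag{4}$$

*From a near-uniform start, every edit satisfies:*

1. $Z\ge N/2$;
2. $Z_+\ge K/\sqrt{8p}$ *whenever* $p\le1/2$;
3. $\xi_+-w_+(t)\in(4t/N)\,\mathcal Z$.

*Proof.* Equation (4) is the chain rule, and $\sum_i\dot\theta_i=0$ gives the conservation law. Thus $\prod_ie^{\theta_i}\ge2^{-N}$, and AM–GM gives item 1.

For $p\le1/2$ we have $Z_-/M\le2pZ_+/K$. Applying AM–GM in each block gives

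$$2^{-N}\le(Z_+/K)^K(Z_-/M)^M\le(Z_+/K)^N(2p)^M.$$

Since $M/N\ge1/2$, item 2 follows. For item 3, integrate (4), using $A_+-\bar A\mathbf 1\in2\mathcal Z$ and item 1. ∎

## 4. The Cost of Keeping Modes

Lemma 3.1 turns diversity into an approximation problem. Small error makes $Z_+$ large. Since $y_j=1/(w_jZ_+)$, a mode then keeps its mass only if $w_j$ is close to zero. The accumulated advantages must therefore fit the random number $\xi_j$ at every surviving mode. A blurred proxy fits many such numbers only slowly.

**Theorem 4.1** (Lower bound). *Let $0\le r<m\le K$, and put*

$$\gamma=\Big(\frac{m}{160\rho K}\Big)^{m/(m-r)}.$$

*With probability at least $1-2^{-m}$ over a $\rho$-random start, every edit satisfies*

$$\operatorname{tail}_m(y(t))\le\frac{6\sqrt{p(t)}}{\gamma}\qquad\text{for all }t\le\frac{N\gamma}{16\,s_r}. \tag{5}$$

The edit may be chosen after the start is drawn.

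**Proposition 4.2** (Sampled training). *In the same setting, fix a finite $T\le N\gamma/(16s_r)$ and $\beta\in(0,1)$. Run (2) with any rule, any group size, and*

$$\eta\le\frac{\beta\gamma^2}{10^4K(1+T/N)^2}.$$

*With probability at least $1-2^{-m}-\beta$, the inequality in (5) holds throughout the first $\lfloor T/\eta\rfloor$ steps.*

Both statements are proved in Appendix A.

**The Width Is the Right Quantity.** Appendix B proves a converse for every proxy.

**Theorem 4.3** (Matching construction). *Let $s_r>0$ and $0<\delta\le1$. From every near-uniform start, some edit reaches*

$$p\le\delta,\qquad \max_jy_j\le\frac1{r+1}$$

*within time $40N^4/(\delta^2s_r)$. The edit depends on the start and on the laws $\mu_j$. It gives all bad rollouts the same advantage.*

To compare the two theorems, let $T^*(k,\delta)$ be the infimum of times at which some edit has $p\le\delta$ and $K_{\rm eff}\ge k$. Take $1\le r\le K/3$ and $m=2r$, so that $\gamma=(r/(80\rho K))^2$. If $\delta\le(\gamma/36)^2$, then (1) gives, with probability at least $1-4^{-r}$,

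$$T^*(3r,\delta)\ge\frac{N\gamma}{16}\cdot\frac1{s_r},\qquad T^*(r+1,\delta)\le\frac{40N^4}{\delta^2}\cdot\frac1{s_r}.$$

**Gaussian Embeddings.** The *Gaussian grid* has $K=n^d$ good modes, with centers $c_j\in\{0,1/n,\dots,(n-1)/n\}^d$ and laws $\mu_j=\mathcal N(c_j,\sigma^2I_d)$. Appending independent noise coordinates leaves $\mathcal Z$ unchanged, so $d$ is an intrinsic dimension.

Let $\mathsf K(T,\delta)$ be the supremum of $K_{\rm eff}(t)$ over all edits and all $t\le T$ with $p(t)\le\delta$.

**Theorem 4.4** (Sharp resolution limit). *Fix $d$ and $\rho$. Consider a sequence of Gaussian grids with $\rho$-random starts, horizons $T$ and error targets $\delta\le1$. Put*

$$R=\sqrt{\frac{\ln T}{2\pi^2\sigma^2}},\qquad k_*=\omega_dR^d.$$

*Suppose that*

- *(a) the noise is small: $\sigma^2\ln T\to0$;*
- *(b) training is long: $\ln(N/\delta)=o(\ln T)$;*
- *(c) the grid is fine: $R\le n/4$;*
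- *(d) the target error is small: $\ln(1/\delta)/\ln(eK/k_*)\to\infty$.*

*Then $\mathsf K(T,\delta)/k_*\to1$ in probability.*

The proof is in Appendix C. When $K/k_*$ is bounded, (d) asks only that $\delta\to0$. Within this regime, doubling the number of modes requires raising $T$ to the power $2^{2/d}+o(1)$.

**Example.** Take $d=1$, $M=K$, $\sigma=K^{-3/4}$ and $\delta=1/K$. Applying the theorem with $\ln T=c\sqrt K$, for $c$ on either side of $\pi^2/32$, gives

$$T^*(K/4,\,1/K)=\exp\Big(\big(\tfrac{\pi^2}{32}+o(1)\big)\sqrt K\Big)$$

in probability. With exact labels, Theorem 4.3 keeps all $K$ modes at the same error in time $O(K^6)$.

## 5. A Deconvolved Collision Bonus

Theorem 4.3 uses the initial policy. We now give a feedback rule that does not.

Call a function $\phi(x,x')$ a **collision kernel with bound $B$** if $|\phi|\le B$ and the matrix

$$C_{ij}=\iint\phi\,d\mu_i\,d\mu_j$$

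is symmetric positive semidefinite, with unit diagonal and entries in $[0,1]$. Then $B\ge1$ and $\|y\|_2^2\le y^\top Cy$.

---

**Algorithm 1** Deconvolved collision update for one group

**Require:** group size $G\ge2$, set point $\delta$, kernel $\phi$ with bound $B$.

1. Sample, verify and embed $G$ rollouts.
2. For each bad rollout $g$, let $\hat p_{-g}$ be the bad fraction among the other rollouts. Set $\widehat A_g=(\delta-\hat p_{-g})/B$.
3. For each good rollout $g$, set
$$\widehat A_g=-\frac{\delta^2}{4B(G-1)}\sum_{h\ne g,\ h\text{ good}}\phi(X_g,X_h).$$
4. Apply (2), without further centering or normalization.

---

The set point deliberately keeps a small residual error. This bounds $Z$, which by (4) keeps the modes mobile.

**Theorem 5.1.** *Start from any full-support policy with error $p_0$, and let $0<\delta\le1/8$ with $\delta<p_0$. Put $Q_0=y(0)^\top Cy(0)$. The mean-field flow of Algorithm 1 satisfies $p(t)\le2\delta$ and $K_{\rm eff}(t)\ge1/(3Q_0)$ for all*

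$$t\ge\frac{22B}{\delta^3Q_0}\Big(M+\frac{Kp_0}{1-p_0}\Big).$$

For the Gaussian grid and an integer $1\le\ell\le n$, use the deconvolved Fejér kernel

$$\phi(x,x')=\prod_{a=1}^d\ \sum_{|\nu|<\ell}\frac{\ell-|\nu|}{\ell^2}\,e^{4\pi^2\sigma^2\nu^2}\cos\big(2\pi\nu(x_a-x'_a)\big). \tag{6}$$

**Corollary 5.2.** *On the Gaussian grid, from any near-uniform start and for $\delta\le1/8$, the mean-field flow of Algorithm 1 with kernel (6) has $p\le2\delta$ and $K_{\rm eff}\ge\ell^d/12$ for all*

$$t\ge264\,M\ell^d\,\delta^{-3}\exp(4\pi^2d\sigma^2\ell^2).$$

In the regime of Theorem 4.4, choose $\ell=\lfloor R/(2\sqrt d)\rfloor$ and set point $\delta/2$. The required time is then at most $T^{1/2+o(1)}$, and $K_{\rm eff}=\Omega_d(k_*)$. The proofs are in Appendix D.

## 6. Conclusion and Limitations

In the mean-field model, the widths of the embedding govern how long it takes to be both accurate and diverse. In the Gaussian regime above, the number of retained modes grows only as a power of $\ln T$. Better clustering and larger groups cannot change this rate.

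**Model Scope.** We treat one prompt, tabular logits, Euclidean gradients and fixed embedding laws. Replay, Adam, shared parameters and policy-dependent signals such as rollout log-probabilities are not covered.

**Finite Steps.** Proposition 4.2 needs a step size that shrinks with the horizon. We claim no lower bound for larger steps. The constructions are proved only in mean field.

**Dimension and Constants.** The Gaussian limit is severe when the intrinsic dimension is small and the modes are closer together than the noise scale. We have not measured whether real embeddings are in this regime. Attaining the leading constant without knowing the initial policy remains open.

## Impact Statement

This work is theoretical. It suggests that the resolution of an embedding should be assessed before cluster counts are taken as evidence that solution diversity has been preserved.

## A. Proofs of the Lower Bounds

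**Lemma A.1** (A random start is hard to fit). *Fix a subspace $F\subset\mathbb R^K$ of dimension at most $r$, and let $m,\gamma$ be as in Theorem 4.1. With probability at least $1-2^{-m}$, every $f\in F$ satisfies $|\xi_j-f_j|\le\gamma$ for fewer than $m$ indices $j$.*

*Proof.* Since $\rho\ge1$, we have $\gamma\le1$. Fix a set $S$ of $m$ indices. If $f$ fits $\xi$ within $\gamma$ on $S$, its restriction lies in the sup-norm ball of radius 3 in $F|_S$.

By the usual volume argument, that ball has a $\gamma$-net of size at most $(1+6/\gamma)^r\le(7/\gamma)^r$. The vector $\xi_S$ is within $2\gamma$ of a given net point with probability at most $(4\rho\gamma)^m$. A union bound over sets and net points bounds the failure probability by

$$\Big(\frac{eK}{m}\Big)^m\Big(\frac7\gamma\Big)^r(4\rho\gamma)^m\le\Big(\frac{28e\rho K}{m}\Big)^m\gamma^{m-r}=\Big(\frac{28e}{160}\Big)^m\le2^{-m}.\qquad∎$$

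### A.1. Proof of Theorem 4.1

Choose $F$ attaining $s_r$. It does not depend on $\xi$. Work on the event of Lemma A.1.

For $t\le N\gamma/(16s_r)$, Lemma 3.1(3) places $\xi_+-w_+(t)$ within $\gamma/4$ of $F$. In particular, some $f\in F$ satisfies

$$\|\xi_+-f-w_+(t)\|_\infty\le\gamma/2. \tag{7}$$

Outside a set of fewer than $m$ indices we have $|\xi_j-f_j|>\gamma$. Since $w_j>0$, those indices have $w_j>\gamma/2$. If $p\le1/2$, Lemma 3.1(2) now gives

$$\operatorname{tail}_m(y)\le\frac{2K}{\gamma Z_+}\le\frac{2\sqrt{8p}}{\gamma}\le\frac{6\sqrt p}{\gamma}.$$

If $p>1/2$, the claimed bound exceeds one. ∎

### A.2. Proof of Proposition 4.2

Condition on a start in the event of Lemma A.1. Update (2) conserves $\sum_i\theta_i$, so items 1 and 2 of Lemma 3.1 still hold. It suffices to establish (7) at every step.

Put $\tau=1+T/N$, and let $\mathbb E'$ denote expectation given the past. We have $|\Delta\theta_j|\le\eta\le1$ and $\mathbb E'|\Delta\theta_j|\le2\eta q_j$. Hence $\mathbb E'(\Delta\theta_j)^2\le2\eta^2q_j$.

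For $|x|\le1$ we have $0\le e^{-x}-1+x\le x^2$ and $|e^{-x}-1|\le2|x|$. Using $q_jw_j=1/Z\le2/N$, we obtain

$$\mathbb E'\Delta w_j=-\eta\,\frac{A_j-\bar A}{Z}+E_j,\qquad0\le E_j\le\frac{4\eta^2}{N},\qquad\mathbb E'(\Delta w_j)^2\le\frac{16\eta^2w_j}{N}.$$

Sum over at most $T/\eta$ steps. There are three contributions to $w_+-\xi_+$.

- The first-order drifts sum, on every sample path, to a vector in $(4T/N)\mathcal Z$. This vector is within $\gamma/4$ of $F$.
- The terms $E_j$ sum to at most $4\eta\tau\le\gamma/8$.
- The rest is a martingale. The drift bounds give $\mathbb Ew_j\le2+8T/N\le8\tau$, so each coordinate has variance at most $128\eta\tau^2$.

By Doob's maximal inequality, the probability that any martingale coordinate ever exceeds $\gamma/8$ in absolute value is at most $8192K\eta\tau^2/\gamma^2\le\beta$. Otherwise, (7) holds throughout. ∎

## B. Proof of the Matching Construction

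We use John's theorem (John, 1948): a symmetric convex body in a space of dimension at most $K$ contains a centered ellipsoid $\mathcal E$ and is contained in $\sqrt K\mathcal E$.

**A Well-Resolved Subspace.** Apply this theorem to $\mathcal Z$ inside its linear span, whose dimension exceeds $r$ because $s_r>0$. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the semiaxes of $\mathcal E$. Projection onto the first $r$ axes gives $s_r\le\sqrt K\alpha_{r+1}$. If $F_0$ is the span of the first $r+1$ axes, then

$$f\in\frac{\sqrt K\,\|f\|_2}{s_r}\,\mathcal Z\qquad\text{for every }f\in F_0. \tag{8}$$

**Choosing the Survivors.** Maximize $\sum_jf_j/\xi_j$ over $\{f\in F_0:f\le\xi_+\}$. This polyhedron contains zero and contains no line, and the objective is at most $K$. There is therefore an optimal vertex $f^*$, at which at least $r+1$ constraints are tight.

Put $h=\xi_+-f^*\ge0$. At least $r+1$ entries of $h$ vanish. Comparison with $f=0$ gives $\sum_jh_j/\xi_j\le K$, and hence $\|f^*\|_2\le\|f^*\|_1\le4K$.

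Set $\epsilon=\delta/(eM)\le1/K$ and $D=5K^{3/2}/s_r$. By (8), $f^*-\epsilon\mathbf 1\in D\mathcal Z$.

**A Path That Conserves the Product.** For $u\in[0,1]$, define

$$w_j(u)=(1-u)\xi_j+u(h_j+\epsilon)\quad(j\text{ good}),\qquad w_b(u)=\xi_b+v(u)\quad(b\text{ bad}).$$

Here $v(u)>-\min_b\xi_b$ is the unique solution of

$$\prod_b(1+v/\xi_b)=\Pi(u),\qquad\Pi(u):=\prod_j\xi_j/w_j(u).$$

The function $v$ is smooth, and $v(0)=0$.

By AM–GM, $\Pi\ge(1+\epsilon)^{-K}\ge1/e$. If $v<0$, every factor $1+v/\xi_b$ is below one, so each is at least $1/e$. Thus $Z_-\le eM$ in all cases. Since $w_j\ge\epsilon$, we also have $Z\le2K/\epsilon$.

Next, $\Pi\le(2/\epsilon)^K$ and $M\ge K$ imply $-2\le v\le4/\epsilon-2$. The function $\ln\Pi$ is convex, and $v$ is an increasing function of it. So $v$ has at most two monotone pieces, and $\int_0^1|v'|\,du\le8/\epsilon$.

**Realizing the Path.** Choose

$$\frac{dt}{du}=Z\,(D+|v'|),\qquad A_+=\frac{f^*-\epsilon\mathbf 1}{D+|v'|},\qquad A_b=\frac{-v'}{D+|v'|}.$$

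This is an edit: good rollouts receive a time-dependent multiple of one fixed function of their embedding. The mean $\bar A$ is proportional to $\sum_iw_i'/w_i=0$. Hence the path solves (4).

Its duration is at most

$$\frac{2K}{\epsilon}\Big(D+\frac8\epsilon\Big)=\frac{2eKM}{\delta}\Big(\frac{5K^{3/2}}{s_r}+\frac{8eM}{\delta}\Big)\le\frac{40N^4}{\delta^2s_r},$$

where we used $KM\le N^2/4$.

At $u=1$, at least $r+1$ good modes share the smallest value $w_j=\epsilon$. Thus $\max_jy_j\le1/(r+1)$. Finally, $p\le Z_-/Z_+\le eM\epsilon=\delta$. This proves Theorem 4.3. ∎

## C. Widths of the Gaussian Grid

Let $J(S)$ count the points of $\mathbb Z^d$ of Euclidean norm at most $S$. Then $J(S)\sim\omega_dS^d$ as $S\to\infty$. For $L\ge1$, put

$$R_L=\sqrt{\frac{L}{2\pi^2\sigma^2}},\qquad\Lambda=1+2\sigma\sqrt{2L}.$$

**Lemma C.1.** *For the Gaussian grid:*

1. *If $r=J(\Lambda R_L)$, then $s_r\le e^{-L}\big[4d+e(1+2\Lambda R_L)^d\big]$.*
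2. *If $R_L<n/2$ and $k=J(R_L)$, then $s_{k-1}\ge e^{-L}/\sqrt K$.*

*Proof.* For item 1, take $|a|\le1$. Restrict $a$ to the cube $[-\sigma\sqrt{2L},\,1+\sigma\sqrt{2L})^d$, and let $\tilde a$ be its periodic extension, which has period $\Lambda$. Each $\mu_j$ puts mass at most $2de^{-L}$ outside this cube. Replacing $a$ by $\tilde a$ therefore changes each integral by at most $4de^{-L}$.

The Fourier coefficients $b_\nu$ of $\tilde a$ have modulus at most one. With $S=\Lambda R_L$, Gaussian smoothing gives

$$\int\tilde a\,d\mu_j=\sum_{\nu\in\mathbb Z^d}b_\nu\,e^{-L|\nu|^2/S^2}\,e^{2\pi\mathrm i\langle\nu,c_j\rangle/\Lambda}.$$

The sum over $|\nu|\le S$ lies in a fixed real subspace of dimension at most $r$. The other terms contribute at most

$$e^{1-L}\sum_{\nu\in\mathbb Z^d}e^{-|\nu|^2/S^2}\le e^{1-L}(1+\sqrt\pi S)^d.$$

This proves item 1.

For item 2, let $H$ consist of the real vectors

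$$f_j=\sum_{|\nu|\le R_L}b_\nu e^{2\pi\mathrm i\langle\nu,c_j\rangle},\qquad b_{-\nu}=\overline{b_\nu}.$$

The frequencies are distinct modulo $n$, so $\dim H=k\le K$ and $\|f\|_2^2=K\sum_\nu|b_\nu|^2$. The real function

$$a(x)=\sum_{|\nu|\le R_L}b_\nu\,e^{2\pi^2\sigma^2|\nu|^2}e^{2\pi\mathrm i\langle\nu,x\rangle}$$

satisfies $\int a\,d\mu_j=f_j$ and $\|a\|_\infty\le e^L\sqrt k\,\|b\|_2\le e^L\|f\|_2$.

Given $F$ of dimension at most $k-1$, choose a unit vector $f\in H\cap F^\perp$. Then $e^{-L}f\in\mathcal Z$ has Euclidean distance $e^{-L}$ from $F$. Its sup-norm distance is at least $e^{-L}/\sqrt K$. ∎

### C.1. Proof of Theorem 4.4

Conditions (a) and (b) imply $T\to\infty$ and $R\to\infty$. Condition (c) gives $k_*\le(2R)^d\le K/2$. Fix a small $\alpha>0$.

**No Edit Keeps More.** Take $L=(1+\alpha)\ln T$, $r=J(\Lambda R_L)$ and $m=\lceil(1+\alpha)r\rceil$. By (a), $\Lambda\to1$, so

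$$m=(1+o(1))(1+\alpha)^{1+d/2}k_*.$$

For small $\alpha$, this is eventually at most $K$. The parameter $\gamma$ of Theorem 4.1 satisfies $\ln(1/\gamma)=O_{\alpha,\rho}(\ln(eK/k_*))$. By (d) and (b), it follows that $\sqrt\delta/\gamma\to0$ and $\gamma=T^{-o(1)}$.

Lemma C.1 and (c) give $s_r=O(KT^{-1-\alpha})$. Hence $T\le N\gamma/(16s_r)$ eventually. Theorem 4.1 and (1) yield $\mathsf K(T,\delta)\le(1+o(1))m$ with probability tending to one.

**Some Edit Keeps This Many.** Take $L=(1-\alpha)\ln T$, so that

$$k=J(R_L)=(1+o(1))(1-\alpha)^{d/2}k_*.$$

By Lemma C.1 and Theorem 4.3, some edit reaches $p\le\delta$ and $K_{\rm eff}\ge k$ within time $40N^4\delta^{-2}\sqrt K\,T^{1-\alpha}$. By (b), this is eventually at most $T$.

Letting $\alpha\downarrow0$ completes the proof. ∎

## D. Analysis of the Deconvolved Bonus

### D.1. Proof of Theorem 5.1

Put $\lambda=\delta^2/4$ and define the convex function

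$$U(q)=\tfrac12(p-\delta)^2+\tfrac\lambda2\,q_+^\top Cq_+,\qquad p=\sum_bq_b.$$

Independence of the rollouts gives $A=-\nabla U/B$. Thus (3) is a rescaled gradient flow of $U(\operatorname{softmax}\theta)$, and $U$ is nonincreasing.

**The Error Stays Above $\delta/2$.** At $p=\delta/2$, every bad mode $b$ and good mode $j$ satisfy

$$B(A_b-\bar A)=\frac{(1-p)\delta}2+\lambda q_+^\top Cq_+>0,\qquad B(A_j-\bar A)\le\lambda-\frac{\delta^2}4=0.$$

So $\dot p>0$ there, and $p\ge\delta/2$ at all times.

**A Comparison Policy.** Let $q^*=((1-\delta)y(0),\ \delta z(0))$. Then

$$U^*:=U(q^*)=\tfrac\lambda2(1-\delta)^2Q_0\ge\delta^2Q_0/11.$$

For $\Psi=\langle q^*,w\rangle>0$, equation (4) and convexity give

$$\dot\Psi=\frac{\langle q^*-q,\nabla U\rangle}{BZ}\le-\frac{U-U^*}{BZ}. \tag{9}$$

Suppose that $U>2U^*$ on $[0,t_1]$. We bound $t_1$.

**The Partition Function Stays Bounded.** Write $Z^0=Z(0)$ and

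$$S_+=\sum_j\Big(\frac{w_j}{w_j(0)}-1\Big),\qquad S_-=\sum_b\Big(\frac{w_b}{w_b(0)}-1\Big).$$

Conservation of $\prod_iw_i$ and AM–GM give $S_++S_-\ge0$. On $[0,t_1]$, inequality (9) gives

$$Z^0\big(\Psi-\Psi(0)\big)=\frac{1-\delta}{1-p_0}S_++\frac\delta{p_0}S_-\le0.$$

The first coefficient exceeds the second, so these two inequalities force $S_-\ge0$.

All bad modes have the same advantage. By (4), their $w_b$ move by a common amount, which must therefore be nonnegative. Thus $Z_-\le p_0Z^0$ and $Z=Z_-/p\le2p_0Z^0/\delta$.

**The Hitting Time.** Integrating (9) gives

$$t_1<\frac{2Bp_0Z^0\Psi(0)}{\delta U^*}\le\frac{22B}{\delta^3Q_0}\Big(\frac{Kp_0}{1-p_0}+M\Big),$$

because $Z^0\Psi(0)=(1-\delta)K/(1-p_0)+\delta M/p_0$.

By monotonicity, $U\le2U^*$ from the stated time onward. Then $(p-\delta)^2\le\delta^2/2$, so $p\le2\delta$. Moreover,

$$\|y\|_2^2\le y^\top Cy\le2\Big(\frac{1-\delta}{1-2\delta}\Big)^2Q_0\le3Q_0.\qquad∎$$

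### D.2. Proof of Corollary 5.2

The difference of two independent embeddings has variance $2\sigma^2$ in each coordinate. Averaging (6) therefore cancels its exponential factors and leaves

$$C_{ij}=\prod_{a=1}^d\Big|\frac1\ell\sum_{\nu=0}^{\ell-1}e^{2\pi\mathrm i\nu(c_{i,a}-c_{j,a})}\Big|^2.$$

This matrix has unit diagonal and entries in $[0,1]$. It is positive semidefinite because its Fourier coefficients are nonnegative. The weights $(\ell-|\nu|)/\ell^2$ sum to one, so we may take $B=\exp(4\pi^2d\sigma^2\ell^2)$.

Since $\ell\le n$, the average entry of $C$ is $\ell^{-d}$. A near-uniform start has $1/(2K)\le y_j(0)\le2/K$, which gives $\ell^{-d}/4\le Q_0\le4\ell^{-d}$. It also has $p_0\ge1/3$ and $Kp_0/(1-p_0)\le2M$. Substituting these bounds into Theorem 5.1 proves the corollary. ∎
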